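\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\gn}{\mathrm{gn}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\Gdiv}{\Gamma^{\mathrm{div}}}

\title{Term Coding with a Bounded Number of Equations:\\
Uniform Convergence and Polynomial-Time\\ Approximation of the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sandwich theorem of Term Coding identifies the growth exponent of a system of term equations with
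a guessing number. It gives no rate of convergence and no way to compute the limit. We show that the
number of equations controls both. For systems of at most $m$ equations, the associated guessing game
comes within $\eps$ of its limit at an alphabet size that depends only on $m$ and $\eps$, however large
the terms are. For fixed $m$ and $\eps$, the exponent can be approximated within $\eps$ in polynomial
time. The same conclusions hold for $\min\{\gn(G),c\}$ over all digraphs $G$, and for the zero-error
capacity, truncated at $c$, of acyclic $k$-unicast networks with unit edge capacities, where $c$ and $k$
are fixed. Codes may be arbitrary nonlinear functions. The results follow from a structure theorem: an
acyclic network with boundedly many terminals can time-share boundedly many relaxations of itself, each
of bounded size, with overhead $1+\eps$. The constants come from a compactness argument, and the
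algorithms are non-uniform in the fixed parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{From a limit to a finite computation}

Let $\Gamma$ be a finite system of term equations. Riis \cite{Riis26} studies the largest number
$S_n(\Gamma)$ of solutions that $\Gamma$ can have when its function symbols are interpreted on an
$n$-element set. He flattens $\Gamma$ to a collision-free normal form, with $p$ variables say, and then
gives each equation its own function symbol. The resulting system $\Gdiv$ is a labelled guessing game.
His sandwich theorem states that
\begin{equation}\label{eq:sandwich}
 S_{\lfloor n/p\rfloor}(\Gdiv)\ \le\ S_n(\Gamma)\ \le\ S_n(\Gdiv)\ \le\ n^{\alpha(\Gamma)}
 \qquad(n\ge p),
\end{equation}
where the \emph{exponent} $\alpha(\Gamma)$ is the common limit of $\log_nS_n(\Gamma)$ and
$\log_nS_n(\Gdiv)$.

Two of the questions left open in \cite{Riis26} ask how quickly guessing numbers approach their limit,
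and for which classes of instances the limit can be approximated efficiently. We answer both for systems
with a bounded number of equations. The number of variables, the arities, and the size and shape of the
terms are unrestricted.

\begin{theorem}[Term Coding]\label{thm:terms}
For every $m\ge1$ and $\eps>0$ there are an integer $n_0$ and a polynomial-time algorithm such that the
following hold for every system $\Gamma$ of at most $m$ equations.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $S_n(\Gdiv)\ge n^{\alpha(\Gamma)-\eps}$ for all $n\ge n_0$. Consequently
\[
 \lfloor n/p\rfloor^{\alpha(\Gamma)-\eps}\ \le\ S_n(\Gamma)\ \le\ n^{\alpha(\Gamma)}
 \qquad(n\ge pn_0).
\]
\item On input $\Gamma$, the algorithm returns a rational number within $\eps$ of $\alpha(\Gamma)$.
\end{enumerate}
\end{theorem}

For ordinary digraphs no structural hypothesis is needed once the value is truncated. Recall that
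$\gn(G,n)$ is the base-$n$ logarithm of the largest number of fixed points of a map $A^V\to A^V$, with
$|A|=n$, in which each coordinate depends only on its in-neighbours in $G$ \cite{Riis07}. Its limit,
which is also its supremum, is the guessing number $\gn(G)$.

\begin{theorem}[Guessing numbers]\label{thm:digraphs}
For every integer $c\ge1$ and every $\eps>0$ there is an $n_0$ such that every digraph $G$ satisfies
\[
 \gn(G,n)\ \ge\ \min\{\gn(G),c\}-\eps\qquad(n\ge n_0).
\]
For fixed $c$ and $\eps$, a polynomial-time algorithm approximates $\min\{\gn(G),c\}$ within $\eps$.
\end{theorem}

The third result concerns network coding. Take an acyclic multigraph with $k$ sender--receiver pairs,
each consisting of two different nodes. Suppose that every edge carries one symbol from an alphabet of
size $n$. Let $R_n$ be the largest value of $\log_n|M|$ such that some code delivers every $k$-tuple of
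messages from $M$ without error. The \emph{capacity} is $R=\sup_nR_n=\lim_nR_n$.

\begin{theorem}[Multiple unicast]\label{thm:unicast}
For all integers $k,c\ge1$ and every $\eps>0$ there is an $n_0$ such that every acyclic $k$-pair network
with unit edge capacities satisfies $R_n\ge\min\{R,c\}-\eps$ for $n\ge n_0$. For fixed $k,c,\eps$, a
polynomial-time algorithm approximates $\min\{R,c\}$ within $\eps$.
\end{theorem}

\subsection{A first example: a long chain of binary operations}
\label{subsec:example}

Consider a term whose subterms are
\[
 v_1=g_1(x),\quad v_2=g_2(v_1,y),\quad v_3=g_3(v_2,z),\quad v_4=g_4(v_3,x),\quad\dots,\quad v_s,
\]
where $x,y,z$ are read in cyclic order. On a large alphabet, counting operation tables shows that
$v_s$ cannot represent every ternary function $F(x,y,z)$. It could do so if just one subterm were allowed
to hold two symbols: store $x$ in $v_{3j+1}$, store $(x,y)$ in $v_{3j+2}$, compute $F$ at $v_{3j+3}$, and
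copy the result from there on.

Now suppose $s\ge3h$, and evaluate $F$ on $h$ separate inputs, using a different $j$ for each. No subterm
holds more than $h+1$ symbols. So, with overhead $1+1/h$, the whole chain behaves like one ternary
operation. We prove that a replacement of this kind is available in every acyclic network with boundedly
many inputs and outputs.

\subsection{Scope}

The proof gives no explicit bound on $n_0$ or on the degree of the running time. Each algorithm contains
a finite table that depends on the fixed parameters, and we do not claim that the table can be computed
from them. All results allow an error $\eps>0$; we make no claim about exact solvability.
Section~\ref{subsec:mols} shows that the first assertion of Theorem~\ref{thm:terms}(a) fails if one
bounds the number of variables in place of the number of equations.

\subsection{Relation to prior work and precise contribution}

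Without a bound on the number of demands, the known results are mostly negative. Solvable networks can
require enormous alphabets \cite{LL05}, and solvability is undecidable \cite{Li23}. Membership in the
closed entropy cone is undecidable \cite{Yashfe25}, and a recent preprint proves the same for validity
of linear information inequalities \cite{Bag26}. If the rates are unbounded, two unicast sessions
already encode the general multiple-unicast problem \cite{KATW18}.

The closest positive results restrict the problem in other ways.
\begin{itemize}[leftmargin=1.6em]
\item Dispersion exponents are given by minimum cuts \cite{RG19}.
\item The guessing number is known when two vertices meet all cycles \cite{Ong14}, and solvability is
characterised for two unicast sessions of unit rate \cite{WS10}.
\item Gadouleau \cite{Gad18} proved that undirected graphs have only finitely many guessing numbers
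below any given bound.
\item Iwama et al.\ \cite{INPRY08} decide linear solvability in polynomial time when the number of pairs
and the field are both fixed.
\item For multicast, Langberg, Sprintson and Bruck \cite{LSB06} bound the number of coding nodes
independently of the size of the network.
\end{itemize}
Our results treat all codes over all alphabets, for any fixed number of equations or sessions. To our
knowledge, both the uniform convergence and the approximation algorithm are new already for digraphs in
which three vertices meet all cycles.

We use \eqref{eq:sandwich}, Menger's theorem, ultraproducts and the Hahn--Banach theorem.
Theorem~\ref{thm:digraphs} also uses the cycle-packing theorem of Reed, Robertson, Seymour and Thomas
\cite{RRST96}. Torsos are a standard device for preserving separators; see \cite{MOR13}.
Lemma~\ref{lem:interval} is in the spirit of Simon's factorisation forests \cite{Simon90}.

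\subsection{The engine: torsos, schedules and pipes}

A \emph{torso} of a network keeps the capacity constraints at a chosen set of vertices and drops all the
others. Each torso gives an upper bound on the exponent. We show that some torso of bounded size gives an
almost tight bound. The proof has three steps.
\begin{enumerate}
\item \textbf{Duality.} A \emph{schedule} runs a code for a torso on the original network, possibly
overloading some vertices. To find a few schedules whose average load is almost at most one everywhere,
it suffices to find one good schedule for each finitely additive measure on an ultraproduct.
\item \textbf{Decomposition.} Apart from a small error and a part that no path can detect, such a measure
lives on finitely many vertices and \emph{pipes}. Inside a pipe, information can be moved between nearby
vertices at no cost.
\item \textbf{Cuts.} On each homogeneous stretch of a pipe it is enough to carry the values of one
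minimum cut. By Menger's theorem, the mass of the stretch pays for this.
\end{enumerate}

\subsection{Organisation}

Section~\ref{sec:networks} converts equations into networks, and Section~\ref{sec:schedules} introduces
schedules. Sections~\ref{sec:pipes} and~\ref{sec:serving} construct them. Section~\ref{sec:uniform}
deduces the uniform sandwich theorem. Section~\ref{sec:applications} proves
Theorems~\ref{thm:terms}--\ref{thm:unicast}.

\section{Networks and torsos}
\label{sec:networks}

\subsection{Networks and codes}

Paths are directed, and a single vertex counts as a path. We write $u\preceq v$ if there is a path from
$u$ to $v$. Throughout, $k\ge1$.

\begin{definition}[Network]
A \emph{$k$-network} $N$ is a finite acyclic digraph on a vertex set $V$, with disjoint sets $S$ of
\emph{sources} and $T$ of \emph{sinks}, each of size at most $k$. Sources have no in-neighbours, sinks
have no out-neighbours, and each sink \emph{demands} one source. Sources and sinks are \emph{terminals}.
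All other vertices are \emph{inner}.
\end{definition}

A \emph{code} over an alphabet $A$ assigns a function $A^{N^-(v)}\to A$ to every non-source vertex $v$,
where $N^-(v)$ is its set of in-neighbours. An input $a\in A^S$ then determines a value $Y_v(a)$ at each
vertex. The input \emph{succeeds} if each sink has the value of the source it demands.

For $|A|=n$, let $W_n(N)$ be the largest number of successful inputs of a code. Let $M_n(N)$ be the
largest size of a set $M\subseteq A$ such that, for some code, all inputs in $M^S$ succeed. Both
quantities lie between $1$ and $n^k$, are nondecreasing in $n$, and are supermultiplicative by taking
product codes. As in \cite[Section~5]{Riis26}, it follows that the limits
\[
 \alpha(N)=\lim_{n\to\infty}\log_nW_n(N),\qquad \rho(N)=\lim_{n\to\infty}\log_nM_n(N)
\]
exist and equal the corresponding suprema over $n\ge2$.

\subsection{From equations to networks}

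We recall the normal form of \cite[Section~3]{Riis26}. Introduce a new variable and a defining equation
for each distinct non-variable subterm of $\Gamma$. For each original equation, identify the two
variables that stand for its sides. Then, as long as there are equations $f(\mathbf x)=y$ and
$f(\mathbf x)=y'$ with $y\ne y'$, identify $y$ with $y'$. Repeated equations are merged throughout.

\begin{proposition}[Few equations give few terminals]\label{prop:reduction}
Given a system $\Gamma$ of at most $m$ equations, where $m\ge1$, one can compute in polynomial time a
$2m$-network $N$ and an integer $u\ge0$ such that $S_n(\Gdiv)=n^uW_n(N)$ for all $n$. In particular,
$\alpha(\Gamma)=u+\alpha(N)$.
\end{proposition}

\begin{proof}
Let $\Gamma$ have $v$ variables, and follow the number of equations minus the number of variables
through the construction. It starts at $-v$. The original equations raise it by at most $m$. Each later
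identification removes one variable and at least one equation. So the normal form has $e$ equations and
$p$ variables with $e-p\le m-v$.

Let $U$ be the set of images of the original variables. For each variable outside $U$, select the
defining equation of a subterm of least depth that it represents. Each argument of this equation
represents a shallower subterm, so the selected equations have no cyclic dependence. The number of
unselected equations is $e-(p-|U|)\le m$. Let $X$ be the set of their right-hand sides. Then $|X|\le m$,
and at most $2m$ equations have their right-hand side in $X$.

A variable in $U\setminus X$ is the right-hand side of no equation. Call such variables \emph{free}, and
let $u$ be their number. The network $N$ has a source for each variable in $X$ and an inner vertex for
each variable outside $U\cup X$. It has a sink for each equation with right-hand side in $X$, and this
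sink demands that right-hand side. The in-neighbours of an inner vertex or sink are the non-free
arguments of its equation.

An interpretation of $\Gdiv$, together with values for the free variables, gives a code on $N$. Its
successful inputs correspond bijectively to the solutions that extend those values. Hence
$S_n(\Gdiv)\le n^uW_n(N)$. Conversely, each equation of $\Gdiv$ has its own symbol, so every code on $N$
gives an interpretation that ignores the free variables. This proves equality.
\end{proof}

\subsection{Closure and torsos}

For $X\subseteq V$, let $\cl(X)$ be the set of vertices $v$ such that every path from a source to $v$
meets $X$. Then $X\subseteq\cl(X)$, and $X'\subseteq\cl(X)$ implies $\cl(X')\subseteq\cl(X)$. Induction
along a topological order shows that, in every code,
\begin{equation}\label{eq:determined}
 v\in\cl(X)\quad\Longrightarrow\quad Y_v\text{ is a function of }(Y_x)_{x\in X}.
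\end{equation}

\begin{definition}[Torso]
Let $S\cup T\subseteq Z\subseteq V$. The \emph{torso} $N[Z]$ has vertex set $Z$ and the same terminals and
demands as $N$. For distinct $z,z'\in Z$, it has an edge $z\to z'$ if $N$ has a path from $z$ to $z'$
whose interior avoids $Z$.
\end{definition}

\begin{lemma}\label{lem:torso}
We have $W_n(N)\le W_n(N[Z])$ and $M_n(N)\le M_n(N[Z])$. If $X\subseteq Z$ and $z\in Z\cap\cl(X)$, then
$z$ also lies in the closure of $X$ in $N[Z]$.
\end{lemma}

\begin{proof}
In $N$, each non-source $z\in Z$ lies in the closure of its set of torso in-neighbours. By
\eqref{eq:determined}, a code on $N$ therefore induces a code on $N[Z]$ with the same values on $Z$. For
the second statement, a path in $N[Z]$ expands to a path in $N$ that has the same vertices in $Z$.
\end{proof}

\section{Schedules}
\label{sec:schedules}

\subsection{Running a torso on the original network}

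\begin{definition}[Schedule]
A \emph{schedule} $\Phi$ assigns to each vertex $v$ a set $\Phi(v)\subseteq V$ of \emph{labels}, such that
$\Phi(t)=\{t\}$ for each terminal $t$ and
\begin{equation}\label{eq:schedule}
 \Phi(v)\ \subseteq\ \cl\Bigl(\bigcup_{u\in N^-(v)}\Phi(u)\Bigr)\qquad\text{for each non-source }v.
\end{equation}
Its \emph{label set} is $Z_\Phi=\bigcup_v\Phi(v)$. Its \emph{load} at $v$ is
$\ell_\Phi(v)=\min\{k,|\Phi(v)|\}$.
\end{definition}

The label $z$ at $v$ means that $v$ holds the value of the torso vertex $z$. The load is capped at $k$
because all values are functions of at most $k$ input symbols.

\begin{lemma}[Time-sharing]\label{lem:timeshare}
Let $\Phi_1,\dots,\Phi_h$ be schedules, and let $b\ge h$ satisfy $\sum_i\ell_{\Phi_i}(v)\le b$ for all
$v$. If $n\ge q^b$, then
\[
 W_n(N)\ge\prod_{i=1}^hW_q(N[Z_{\Phi_i}]),\qquad M_n(N)\ge\prod_{i=1}^hM_q(N[Z_{\Phi_i}]).
\]
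\end{lemma}

\begin{proof}
Take codes on the $h$ torsos over an alphabet $Q$ of size $q$, and write $Y^i_z$ for their values. For
inputs $a_1,\dots,a_h\in Q^S$, associate with $v$ the tuple
\[
 \bigl(Y^i_z(a_i):\ 1\le i\le h,\ z\in\Phi_i(v)\bigr).
\]
Its $i$th part takes at most $q^{\ell_{\Phi_i}(v)}$ values. So the possible tuples at $v$ can be encoded
injectively in an alphabet $A\supseteq Q^h$ of size $n$. At terminals use the inclusion of $Q^h$.

By \eqref{eq:schedule}, Lemma~\ref{lem:torso} and \eqref{eq:determined}, the tuple at a non-source vertex
is a function of the tuples at its in-neighbours. Extending these functions arbitrarily gives a code on
$N$. The input $(a_1,\dots,a_h)$ succeeds whenever every $a_i$ succeeds in its torso. Both inequalities
follow.
\end{proof}

The following structure theorem is the core of the paper.

\begin{theorem}[Scheduling theorem]\label{thm:scheduling}
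For every $k\ge1$ and $\eps>0$ there is an $L$ with the following property. Every $k$-network has
schedules $\Phi_1,\dots,\Phi_h$, with $1\le h\le L$ and $|Z_{\Phi_i}|\le L$, such that
\[
 \frac1h\sum_{i=1}^h\ell_{\Phi_i}(v)\ \le\ 1+\eps\qquad\text{for every vertex }v.
\]
\end{theorem}

\subsection{The dual problem}

From here to the end of Section~\ref{sec:serving}, $N$ is the ultraproduct of a sequence of $k$-networks
along a nonprincipal ultrafilter. It still has at most $k$ sources and $k$ sinks. An \emph{internal}
object is an ultraproduct of objects of the corresponding kind. Paths, chains, intervals and schedules
are always internal. By \L o\'s's theorem, facts about finite digraphs, such as Menger's theorem, apply to
them. The word \emph{finite} keeps its ordinary meaning, whereas a hyperfinite integer may be infinite.
Schedules on $N$ are required to have finite label sets.

A \emph{measure} is a finitely additive function $\mu$ from the internal subsets of $V$ to $[0,\infty)$.
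It need not be internal. A set of measure zero is \emph{null}, and the measure of a path is that of its
vertex set. We write $\mu|_X$ for the measure $Y\mapsto\mu(X\cap Y)$. The \emph{cost} of a schedule is
$\int\ell_\Phi\,d\mu$.

\begin{proposition}\label{prop:dual}
Let $\mu$ be a measure that vanishes on the terminals, and let $\eps>0$. Then some schedule has cost at
most $\mu(V)+\eps$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:scheduling} from Proposition~\ref{prop:dual}]
Suppose the theorem fails for $k$ and $\eps$. Choose a counterexample for each $L$, and let $N$ be their
ultraproduct. By \L o\'s's theorem, no finite list of schedules on $N$ has average load at most $1+\eps$
everywhere.

Work in the real span of the indicator functions of internal sets, with the supremum norm. Consider the
open convex set $\mathcal O=\{f:\max f<1+\eps\}$. It contains no rational convex combination of load
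functions, and hence no convex combination at all. By the Hahn--Banach theorem, there is a nonzero linear
functional $\varphi$ with $\varphi(f)\le\varphi(\ell_\Phi)$ for all $f\in\mathcal O$ and all schedules
$\Phi$.

The set $\mathcal O$ is closed under subtracting nonnegative functions, so $\varphi$ is positive. We may
normalise it so that $\varphi(1)=1$. Then $\varphi$ is integration against a measure of total mass one,
and every schedule has cost at least $1+\eps$.

Apply Proposition~\ref{prop:dual}, with $\eps/2$, to the restriction of this measure to the inner
vertices. Terminals have load one, so we obtain a schedule of total cost at most $1+\eps/2$. This is a
contradiction.
\end{proof}

\section{Decomposition into pipes}
\label{sec:pipes}

\subsection{Homogeneous intervals}

We use the next lemma twice: first to find pipes, and then to divide each pipe.

\begin{lemma}[Interval lemma]\label{lem:interval}
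Let $O$ be a hyperfinite linear order. Let $\lambda$ assign nonnegative real numbers to its intervals,
additively under splitting an interval in two. Let $R$ be an internal map from nonempty intervals to the
subsets of a finite set, with $R(I)\subseteq R(I')$ whenever $I\subseteq I'$.

For every $\delta>0$ there is a partition of $O$ into finitely many intervals, called \emph{blocks}, with
the following properties. Some blocks are single elements, called \emph{point blocks}. Each remaining
block has an internal partition into nonempty intervals, called \emph{cells}, and
\begin{enumerate}[label=\textup{(\roman*)}]
\item $R(K)=R(J)$ whenever $K$ is a cell of the block $J$;
\item $\sum_{K\in\mathcal K}\lambda(K)\le\delta$ for every finite set $\mathcal K$ of cells.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $O$ is nonempty, and we use induction on $|R(O)|$. Starting from the left, repeatedly
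remove the shortest nonempty initial interval $K$ with $R(K)=R(O)$. This internal procedure produces a
sequence of intervals and a remainder. The remainder is empty or has a smaller value of $R$.

The finite sums of the numbers $\lambda(K)$ are bounded by $\lambda(O)$. So we can select finitely many
of the intervals $K$ in such a way that every finite set of unselected ones has total at most $\delta/2$.
The unselected intervals form finitely many maximal runs. Make each run a block, with those intervals as
its cells. Property (i) holds for these blocks by monotonicity.

Make the last element of each selected interval a point block. By minimality, the rest of that interval
is empty or has a smaller value of $R$. Apply the induction hypothesis to these finitely many leftover
intervals and to the remainder, with tolerances that sum to at most $\delta/2$.
\end{proof}

Property (ii) does not make the blocks small, because a block may have infinitely many cells.

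\subsection{Pipes and their length}

\begin{definition}[Pipe]
A \emph{pipe} for a measure $\mu$ consists of an internal sequence of inner vertices
$p_0\preceq p_1\preceq\dots\preceq p_r$, called \emph{anchors}, and an internal sequence of disjoint sets
$B_2,\dots,B_{r-2}$ of inner vertices, called \emph{layers}, such that:
\begin{enumerate}[label=(P\arabic*)]
\item $p_{i-2}\preceq v\preceq p_{i+2}$ for all $v\in B_i$;
\item there is no path from $B_j$ to $B_i$ when $i<j$;
\item every path from $p_i$ to $p_j$ is null when $j-i\ge0$ is finite.
\end{enumerate}
We refer to the pipe by the union $B$ of its layers.
\end{definition}

By (P1) and (P3), every vertex of $B$ is null, as is every path between two layers a finite distance
apart. Also,
\begin{equation}\label{eq:four}
 u\in B_i,\quad v\in B_j,\quad j\ge i+4\qquad\Longrightarrow\qquad u\preceq v .
\end{equation}

For $i\le j$, let $d(i,j)$ be the infimum of the measures of paths from $p_i$ to $p_j$. Concatenation
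gives the triangle inequality. Define the \emph{length}
\[
 \Lambda(i,j)=\sup\Bigl\{\sum_{s=1}^td(i_{s-1},i_s):\ t\text{ finite},\ i=i_0\le\dots\le i_t=j\Bigr\}.
\]
By acyclicity, paths joining successive anchors of a subdivision meet only at those anchors, which are
null. Hence $\Lambda(i,j)\le\mu(V)$. Refining a subdivision cannot decrease its sum, so $d\le\Lambda$ and
$\Lambda(i,l)=\Lambda(i,j)+\Lambda(j,l)$ for $i\le j\le l$. The \emph{defect} of the pipe is
\[
 \df(B)=\Lambda(0,r)-d(0,r).
\]
It measures how much can be saved by shortcuts.

\subsection{The decomposition}

\begin{proposition}\label{prop:decomposition}
Let $\mu$ be a measure that vanishes on the terminals, and let $\delta>0$. There are a measure
$\mu'\le\mu$ and a finite list of disjoint internal sets of inner vertices, called \emph{pieces}, each a
single vertex or a pipe for $\mu'$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
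\item $\mu'$ vanishes outside the union of the pieces;
\item no path leads from a piece to an earlier piece;
\item the defects of the pipes sum to at most $\delta$;
\item $(\mu-\mu')(X)\le2\delta$ whenever $X$ is a finite union of paths.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: finitely many chains.}
Choose disjoint $\preceq$-chains $T_1,T_2,\dots$ of inner vertices, indexed by the ordinary positive
integers. Take each $T_j$ to have at least half the supremum of the measures of the chains still
available. Empty chains are allowed. Then $\sum_j\mu(T_j)\le\mu(V)$, and every path $P$ satisfies
\[
 \mu\bigl(P\setminus(T_1\cup\dots\cup T_j)\bigr)\le2\mu(T_{j+1})\longrightarrow0 .
\]
So the measure $\mu-\sum_j\mu|_{T_j}$ vanishes on every path. Choose a finite $q$ with
$\sum_{j>q}\mu(T_j)\le\delta$, and put $O=T_1\cup\dots\cup T_q$. Then $\mu-\mu|_O$ is at most $\delta$ on
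every finite union of paths.

\smallskip\noindent
\emph{Step 2: homogeneous reachability.}
Order $O$ by an internal topological order of $N$. For an interval $I$ of $O$, put
\[
 R(I)=\{(a,b)\in[q]^2:\ u\preceq v\text{ for some }u\in T_a\cap I,\ v\in T_b\cap I\}.
\]
Apply Lemma~\ref{lem:interval} with $\lambda=\mu$. At most countably many cells have positive measure.
Define
\[
 \mu'=\mu|_O-\sum_K\mu|_K,
\]
where the sum runs over those cells. This is a measure, it satisfies (d), and every cell is $\mu'$-null.
From now on, null sets and lengths refer to $\mu'$.

Each point block becomes a piece. A block with finitely many cells is null, and we discard it. Consider a
block $J$ with cells $K_0,\dots,K_r$, where $r$ is infinite. If $T_a$ meets $J$, then $(a,a)\in R(J)$, so
$T_a$ meets every cell. The relation $R(J)$ is transitive: witnesses for $(a,b)$ in $K_0$ and for $(b,c)$
in $K_1$ are joined along the chain $T_b$. Thus $R(J)$ is a preorder on the indices of the chains that
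meet $J$.

For each equivalence class $E$ of this preorder, fix $a\in E$. Let $p_i$ be the first vertex of
$T_a\cap K_i$, and let
\[
 B_i=K_i\cap\bigcup_{b\in E}T_b\qquad(2\le i\le r-2).
\]
If $v\in B_i\cap T_b$, then a witness for $(a,b)$ in $K_{i-1}$ gives $p_{i-2}\preceq v$. A witness for
$(b,a)$ in $K_{i+1}$ gives $v\preceq p_{i+2}$. This is (P1). Property (P2) follows from the topological
order. A path from $p_i$ to $p_j$ meets $O$ only in $K_i\cup\dots\cup K_j$, which gives (P3). So each
class yields a pipe, and these pipes cover $J$ apart from four null cells.

\smallskip\noindent
\emph{Step 3: small defect.}
For each of the finitely many pipes, choose a finite subdivision $0=i_0<\dots<i_t=r$ that nearly attains
$\Lambda(0,r)$, with total error at most $\delta$ over all pipes. Replace the pipe by the $t$ pipes with
anchors $p_{i_{s-1}},\dots,p_{i_s}$ and layers $B_{i_{s-1}+2},\dots,B_{i_s-2}$. Discard those for which
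$i_s-i_{s-1}$ is finite. Only finitely many layers are lost, so (a) holds. Additivity of $\Lambda$
gives (c).

Order the pieces first by block, then by a linear extension of the order on the equivalence classes, and
then by $s$. This gives (b).
\end{proof}

\section{Constructing a cheap schedule}
\label{sec:serving}

Fix a decomposition as in Proposition~\ref{prop:decomposition}, and let $\Omega$ be the union of its
pieces. Until Section~\ref{subsec:finish}, costs and null sets refer to $\mu'$.

\subsection{Served sets}

A \emph{partial schedule} is defined like a schedule, with two changes: sinks carry no labels, and the
vertices that carry labels must be covered by finitely many paths. We build partial schedules by two
operations, both of which preserve \eqref{eq:schedule}.
\begin{itemize}[leftmargin=1.6em]
\item \emph{Send} a label $z\in\Phi(u)$ along a path that starts at $u$ and whose other vertices are
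inner. That is, add $z$ at each of those vertices.
\item \emph{Compute} a label $z$ at an inner vertex $v$. This is allowed when $z$ belongs to the
right-hand side of \eqref{eq:schedule}, and in particular when $z\in\cl(\Phi(v))$.
\end{itemize}
Adding $c$ labels at a vertex raises its load by at most $\min\{k,c\}$.

\begin{definition}[Served set]
Let $D$ consist of the sources and an initial segment of the list of pieces. We say that $D$ is
\emph{served at cost $\kappa$} if there are a finite set $Z\subseteq D$ and an internal assignment of a
set $Z(v)\subseteq Z$ to each $v\in D$ such that:
\begin{enumerate}[label=(S\arabic*)]
\item $v\in\cl(Z(v))$ for all $v\in D$;
\item for every finite $X\subseteq D$, some partial schedule of cost at most $\kappa$ has
$Z(v)\subseteq\Phi(v)$ for all $v\in X$.
\end{enumerate}
\end{definition}

The bound $\kappa$ is the same for all finite $X$. Later pieces may therefore make any finite number of
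requests without raising the cost of earlier pieces. The set of sources is served at cost zero, with
$Z(s)=\{s\}$.

Suppose that $D$ is served. For $v\notin D$, let $\In(v)$ be the union of the sets $Z(y)$ over all
$y\in D$ that have a path to $v$ whose interior avoids $\Omega$. This assignment is internal. We need two
facts about it.
\begin{enumerate}[label=(I\arabic*)]
\item Let $v$ lie in the next piece $B$. Every path from a source to $v$ meets $\In(u)$ for some vertex
$u\in B$ on that path.
\item Finitely many requests of the form ``place the label $z\in\In(v)$ at an in-neighbour of $v$'' can
be met, together with the requests in (S2), at total cost at most $\kappa$.
\end{enumerate}
For (I1), let $y$ be the last vertex of the path in $D$, and let $u$ be the first vertex of $\Omega$
after it. Proposition~\ref{prop:decomposition}(b) gives $u\in B$. By (S1), the path meets
$Z(y)\subseteq\In(u)$. For (I2), add the relevant vertices $y$ to $X$ and send the labels through the
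interiors of the witnessing paths. These interiors are null.

\begin{lemma}[Serving a vertex]\label{lem:vertex}
If $D$ is served at cost $\kappa$ and the next piece is a single vertex $v$, then $D\cup\{v\}$ is served
at cost $\kappa+\mu'(\{v\})$.
\end{lemma}

\begin{proof}
Put $Z(v)=\{v\}$. By (I1), $v\in\cl(\In(v))$. Use (I2) to bring the labels of $\In(v)$ to in-neighbours
of $v$, and compute the single label $v$ at $v$.
\end{proof}

\subsection{Serving a pipe}

\begin{lemma}[Pipe lemma]\label{lem:pipe}
Suppose that $D$ is served at cost $\kappa$ and the next piece is a pipe $B$. For every $\eta>0$, the set
$D\cup B$ is served at cost
\[
 \kappa+\mu'(B)+2k\df(B)+2k\eta .
\]
\end{lemma}

\begin{proof}
Call the members of $Z$ \emph{old} labels. We regard an index $t$ as the step from $p_t$ to $p_{t+1}$.
For an interval $J=[i,j]$ of indices, write $\lambda(J)=\Lambda(i,j+1)$ and $d(J)=d(i,j+1)$. Let $B_J$,
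$B_{<J}$ and $B_{>J}$ be the unions of the layers with index in, before and after $J$, respectively.

\smallskip\noindent
\emph{Step 1: choosing cuts.}
A \emph{cut in $J$} is a subset of $B_J$ that meets every path from $B_{<J}$ to $B_{>J}$. A cut in $J$ is
also a cut in every larger interval. Let $R(J)$ record
\begin{itemize}[leftmargin=1.6em]
\item the old labels that belong to $\In(u)$ for some $u\in B_J$, and
\item the integers $c\in\{0,\dots,k-1\}$ for which there is a cut in $J$ of size at most $c$.
\end{itemize}
Apply Lemma~\ref{lem:interval} to $[2,r-2]$ with this $R$, with $\lambda$, and with tolerance $\eta$. A
point block has $\lambda$-value zero by (P3), so we may regard it as a block with one cell.

For a block $J$, let $c_J$ be the least size of a cut in $J$ if there is one of size less than $k$, and
let $c_J=k$ otherwise. Call $J$ \emph{narrow} if $c_J<k$. For each narrow block, homogeneity lets us
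choose a cut $C_J$ of size at most $c_J$ in its \emph{first cell}. The vertices of these finitely many
cuts are the new labels.

\smallskip\noindent
\emph{Step 2: defining $Z(v)$.}
Keep $Z(v)$ unchanged for $v\in D$. For $v\in B_j$, let $J(v)$ be the last narrow block whose first cell
lies entirely before $j$, and put
\[
 Z(v)=\{z\in C_{J(v)}:z\preceq v\}\ \cup\
 \bigcup\{\In(u):\ u\in B\setminus B_{<J(v)},\ u\preceq v\}.
\]
If there is no such block, read $C_{J(v)}$ and $B_{<J(v)}$ as empty. This assignment is internal.

To verify (S1), take a path from a source to $v$, and let $u$ be given by (I1). If $u\notin B_{<J(v)}$,
then the path meets $\In(u)\subseteq Z(v)$. Otherwise its part from $u$ to $v$ runs from before the first
cell of $J(v)$ to after that cell. It then meets $C_{J(v)}$ at a vertex $z\preceq v$. In both cases the
path meets $Z(v)$.

\smallskip\noindent
\emph{Step 3: delivering the labels.}
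Let $X\subseteq D\cup B$ be finite, and enlarge it to contain all the cuts $C_J$. For each
$v\in X\cap B$ and $z\in Z(v)$, choose an \emph{origin} $o\in B$ with $o\preceq v$ as follows. If $z$ is
new, take $o=z$. If $z$ is old, take $o$ in the latest possible layer subject to $z\in\In(o)$ and
$o\preceq v$. In either case $o\notin B_{<J(v)}$.

Call a cell \emph{exceptional} if it is the first or last cell of a block, if it contains the layer index
of a vertex of $X\cap B$, or if it is one of the four cells preceding a cell of the latter kind. There are
finitely many exceptional cells, so their $\lambda$-values sum to at most $\eta$.

Let $F$ be a finite set of anchor indices that includes
\begin{itemize}[leftmargin=1.6em]
\item $i$ and $j+1$, for every block or exceptional cell $[i,j]$;
\item $i-2$ and $i+2$, for every layer $B_i$ that contains an origin or a vertex of $X$.
\end{itemize}
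For consecutive members $i<j$ of $F$, choose a path from $p_i$ to $p_j$ of measure at most
$\Lambda(i,j)+\eta/|F|$. The concatenation of these paths is the \emph{spine}.

Now route each request. Suppose its origin is $o\in B_i$ and its target is $v\in B_j$, so $i\le j$ by
(P2). If $j-i<4$, use any path from $o$ to $v$; it is null. Otherwise use a null path from $o$ to
$p_{i+2}$, the spine from $p_{i+2}$ to $p_{j-2}$, and a null path from $p_{j-2}$ to $v$.

By (I2), at cost $\kappa$ we can meet the requests in $X\cap D$ and bring the old labels to their
origins, since these vertices are null. Next treat the narrow blocks in order. For $z\in C_J$, the set
$Z(z)$ contains only old labels and labels from cuts in earlier blocks. Send these to $z$ along their
routes and compute $z$ there, using (S1). Finally, send labels along all the remaining routes. The result
is a partial schedule that meets every request in $X$.

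\smallskip\noindent
\emph{Step 4: the load on the spine.}
Outside a null set, the routes add load only on the spine. Let $K$ be a non-exceptional cell of a narrow
block $J$. We claim that every route using a step $t\in K$ of the spine carries a label from $C_J$.

Let the route carry $z$ from $o\in B_i$ to $v\in B_j$, so that $i<t<j$. The first cell of $J$ lies before
$j$, so $J(v)$ is $J$ or a later block. Since $o\notin B_{<J(v)}$ and $i<t$, we must have $J(v)=J$ and
$i\in J$. If $z$ is new, this proves the claim.

Suppose $z$ is old. Then $z\in R(J)$. As $K$ is not the last cell of $J$, homogeneity gives an index $t'$
in the next cell and a vertex $u'\in B_{t'}$ with $z\in\In(u')$. The origin was chosen as late as
possible, so $u'\not\preceq v$. By \eqref{eq:four}, $j\le t'+3$. Hence $j$ lies in $K$ or in one of the
next four cells. This makes $K$ exceptional, a contradiction.

So the added load is at most $c_J$ over the non-exceptional cells of each block $J$, and at most $k$
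everywhere. The routes therefore add at most
\begin{equation}\label{eq:spinecost}
 \sum_Jc_J\lambda(J)+2k\eta
\end{equation}
to the cost. One term $k\eta$ accounts for the exceptional cells, and the other for the errors in
choosing the spine.

\smallskip\noindent
\emph{Step 5: comparing length with mass.}
It remains to prove that
\begin{equation}\label{eq:mass}
 \sum_Jc_J\lambda(J)\ \le\ \mu'(B)+2k\df(B).
\end{equation}
We may ignore blocks with $c_J=0$. For any other block, no set of fewer than $c_J$ vertices of $B_J$
separates $B_{<J}$ from $B_{>J}$. Apply Menger's theorem with capacity one on $B_J$ and unlimited
capacity elsewhere. It gives $c_J$ paths from $B_{<J}$ to $B_{>J}$, possibly with repetitions, that
together use each vertex of $B_J$ at most once.

Shorten these paths so that their interiors avoid $B_{<J}\cup B_{>J}$. By
Proposition~\ref{prop:decomposition}(b), a path between two vertices of $B$ meets no other piece. Each of
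the paths is therefore null outside $B_J$, and one of them has measure at most $\mu'(B_J)/c_J$. Extend it
at both ends to anchors by null paths, using (P1). This gives an interval $J^*\supseteq J$ with
\begin{equation}\label{eq:menger}
 c_J\,d(J^*)\ \le\ \mu'(B_J).
\end{equation}

Let $\mathcal J$ be the set of these blocks for which $\lambda(J)>d(J^*)$. Choose a minimal subfamily
$\mathcal J'\subseteq\mathcal J$ whose intervals $J^*$ cover $\bigcup_{J\in\mathcal J}J^*$. The blocks
are disjoint and $d\ge0$, so
\[
 \sum_{J\in\mathcal J}\bigl(\lambda(J)-d(J^*)\bigr)\ \le\
 \sum_{J\in\mathcal J'}\bigl(\lambda(J^*)-d(J^*)\bigr).
\]
Order the intervals of this minimal cover by their left endpoints. Those in odd positions are pairwise
disjoint, and so are those in even positions. For any finite family of disjoint intervals $I$, the
triangle inequality gives
\[
 d(0,r)\ \le\ \Lambda(0,r)-\sum_I\bigl(\lambda(I)-d(I)\bigr).
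\]
Hence $\sum_{J\in\mathcal J}(\lambda(J)-d(J^*))\le2\df(B)$. Together with \eqref{eq:menger} and
$c_J\le k$, this proves \eqref{eq:mass}. Combining \eqref{eq:spinecost} and \eqref{eq:mass} gives (S2)
with the stated cost.
\end{proof}

\subsection{Reaching the sinks}
\label{subsec:finish}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Apply Proposition~\ref{prop:decomposition} with $\delta=\eps/(6k)$. Serve the pieces in order by
Lemmas~\ref{lem:vertex} and~\ref{lem:pipe}, with values of $\eta$ that sum to at most $\delta$. Then
$S\cup\Omega$ is served at cost $\mu'(V)+4k\delta$.

Let $t$ be a sink. Every path from a source to $t$ has a last vertex $y$ in $S\cup\Omega$, and it meets
$Z(y)\subseteq\In(t)$. Thus $t\in\cl(\In(t))$. Use (I2) to bring the labels of $\In(t)$ to in-neighbours
of $t$, for all sinks at once, and set $\Phi(t)=\{t\}$.

This is a schedule whose labelled vertices are covered by finitely many paths. Its load is at most $k$,
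so Proposition~\ref{prop:decomposition}(d) bounds its cost with respect to $\mu$ by
\[
 \mu'(V)+4k\delta+2k\delta\ \le\ \mu(V)+\eps .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:scheduling}.

\section{The uniform sandwich theorem}
\label{sec:uniform}

We return to finite networks. For $L\ge2k$, let
\[
 \alpha_L(N)=\min_{|Z|\le L}\alpha(N[Z]),\qquad \rho_L(N)=\min_{|Z|\le L}\rho(N[Z]),
\]
where $Z$ ranges over sets of vertices that contain the terminals.

\begin{theorem}[Uniform sandwich]\label{thm:uniform}
For every $k\ge1$ and $\eps>0$ there are $L$ and $n_0$ such that, for every $k$-network $N$ and every
$n\ge n_0$,
\begin{align*}
 \alpha_L(N)-\eps\ &\le\ \log_nW_n(N)\ \le\ \alpha(N)\ \le\ \alpha_L(N),\\
 \rho_L(N)-\eps\ &\le\ \log_nM_n(N)\ \le\ \rho(N)\ \le\ \rho_L(N).
\end{align*}
For fixed $k$ and $\eps$, both $\alpha(N)$ and $\rho(N)$ can be approximated within $\eps$ in polynomial
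time.
\end{theorem}

\begin{proof}
We treat $W_n$; the proof for $M_n$ is identical. The last two inequalities hold because $\alpha(N)$ is a
supremum and by Lemma~\ref{lem:torso}.

Assume $\eps<1$, and put $\eta=\eps/(k+1)$. Let $L\ge2k$ be given by Theorem~\ref{thm:scheduling} for $k$
and $\eta$. Up to isomorphism, there are finitely many $k$-networks $N'$ with at most $L$ vertices. So
there is a $q_0$ such that $W_q(N')\ge q^{\alpha(N')-\eta}$ for all of them and all $q\ge q_0$.

Given $N$, take the $h\le L$ schedules of Theorem~\ref{thm:scheduling}, and put
$q=\lfloor n^{1/((1+\eta)h)}\rfloor$. Since $1/(1+\eta)>1-\eta$, there is an $n_0$, depending only on $k$
and $\eps$, such that $q\ge q_0$ and $q^h\ge n^{1-\eta}$ for all $n\ge n_0$.
Lemma~\ref{lem:timeshare} gives
\[
 W_n(N)\ \ge\ q^{h(\alpha_L(N)-\eta)} .
\]
If $\alpha_L(N)\ge\eta$, then, using $\alpha_L(N)\le k$,
\[
 \log_nW_n(N)\ \ge\ (1-\eta)(\alpha_L(N)-\eta)\ \ge\ \alpha_L(N)-\eps .
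\]
If $\alpha_L(N)<\eta$, the required bound follows from $W_n(N)\ge1$.

For the algorithm, take the $L$ that corresponds to $\eps/2$. Store a rational number within $\eps/2$ of
$\alpha(N')$ for each $k$-network $N'$ with at most $L$ vertices. On input $N$, list the $O(|V|^L)$
admissible sets $Z$, compute each torso by graph search, and return the least stored value.
\end{proof}

The bound $\alpha(N[Z])$ uses only the functional dependencies among the vertices of $Z$. Thus, up to
$\eps$, the optimal upper bound for an arbitrarily large $k$-network already follows from the
dependencies among at most $L$ of its values.

\section{Applications and case studies}
\label{sec:applications}

\subsection{Systems with few equations}

\begin{proof}[Proof of Theorem~\ref{thm:terms}]
Compute $N$ and $u$ by Proposition~\ref{prop:reduction}, and apply Theorem~\ref{thm:uniform} with $k=2m$.
For $n\ge n_0$,
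\[
 S_n(\Gdiv)=n^uW_n(N)\ \ge\ n^{u+\alpha(N)-\eps}=n^{\alpha(\Gamma)-\eps}.
\]
The bounds on $S_n(\Gamma)$ follow from \eqref{eq:sandwich}. For (b), approximate $\alpha(N)$ and
add $u$.
\end{proof}

\subsection{Guessing numbers of arbitrary digraphs}

Reed, Robertson, Seymour and Thomas \cite{RRST96} proved that for every $c$ there is a $t(c)\ge1$ such
that every digraph has either $c$ vertex-disjoint directed cycles or a set of at most $t(c)$ vertices
that meets all directed cycles.

\begin{proof}[Proof of Theorem~\ref{thm:digraphs}]
Search for a set $X$ of at most $t(c)$ vertices that meets all cycles of $G$. This takes polynomial time.
If there is none, then $G$ has $c$ disjoint cycles. Let each vertex on these cycles copy its predecessor,
and let all other vertices guess a constant. This shows that $\gn(G,n)\ge c$ for all $n\ge2$, and the
algorithm returns $c$.

Otherwise, split each $x\in X$ into a source, which takes over the outgoing edges of $x$, and a sink,
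which takes over the incoming edges and demands that source. The result is a $t(c)$-network $N$. Its
codes are the guessing strategies on $G$, and successful inputs correspond bijectively to fixed points.
Hence $\gn(G,n)=\log_nW_n(N)$, and Theorem~\ref{thm:uniform} applies.
\end{proof}

\subsection{Multiple unicast}

\begin{proof}[Proof of Theorem~\ref{thm:unicast}]
Build a $kc$-network $N$ whose inner vertices are the edges of the given multigraph. For each pair, place
$c$ sources at the sender, and place $c$ sinks at the receiver that demand them respectively. At each
node of the multigraph, join all incoming edges and sources to all outgoing edges and sinks.

A code on $N$ for which all inputs from $M$ succeed is a code for the original problem with message set
$M^c$. Conversely, such a code gives a code on $N$ whenever $|M|\le n$. Therefore
\[
 M_n(N)=\min\{n,\lfloor n^{R_n/c}\rfloor\}.
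\]
It follows that $c\rho(N)=\min\{R,c\}$ and $R_n\ge c\log_nM_n(N)$. Apply Theorem~\ref{thm:uniform} with
tolerance $\eps/c$.
\end{proof}

\subsection{Orthogonal Latin squares: few variables are not enough}
\label{subsec:mols}

In view of Theorem~\ref{thm:digraphs}, one might expect uniform convergence for all labelled guessing
games of bounded exponent. The equations for mutually orthogonal Latin squares show that this is false.
Put $t_1=x$, $t_2=y$ and $t_i=f_i(x,y)$ for $3\le i\le r$. Let $\Gamma_r$ consist of the equations
\[
 g_{ij}(t_i,t_j)=x,\qquad h_{ij}(t_i,t_j)=y\qquad(1\le i<j\le r).
\]

\begin{proposition}
The two-variable system $\Gamma_r$ has exponent $2$, but $S_n(\Gamma_r^{\mathrm{div}})\le n$ whenever
$r>\binom{n+1}2$.
\end{proposition}

\begin{proof}
Each symbol occurs in one equation of the normal form, so diversification changes nothing. Over a prime
field of order at least $r$, take $f_i(x,y)=x+(i-2)y$. Any two of the $t_i$ determine $(x,y)$, so the
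exponent is $2$.

The upper bound is the usual Plotkin count. Suppose there are $n+1$ solutions over an alphabet of size
$n$. For each $i$, two of them give $t_i$ the same value. Two distinct solutions agree on at most one
$t_i$, because any two of these terms determine the solution. Hence $r\le\binom{n+1}2$.
\end{proof}

In particular, for $\eps<1$ the threshold $n_0$ in Theorem~\ref{thm:terms} must tend to infinity
with $m$.

\section{Conclusion and further directions}

For a bounded number of equations and a fixed accuracy, the exponent of a term system is determined by
the dependencies among boundedly many subterms, together with a count of free variables. The same bounded
structures supply nearly optimal strategies for its guessing game over a bounded alphabet. Three
questions remain.
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{Explicit bounds.} How fast must $L$ grow with $k$ and $1/\eps$ in
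Theorem~\ref{thm:scheduling}? This is a purely combinatorial question. A bound on $n_0$ would also need
rates of convergence for the finitely many small torsos.
\item \textbf{Exact thresholds.} Is the set of guessing numbers of digraphs well ordered? For each fixed
real $c$, can $\gn(G)>c$ be decided in polynomial time?
\item \textbf{Running time.} Can the degree of the polynomial in Theorem~\ref{thm:digraphs} be made
independent of $c$ and $\eps$?
\end{enumerate}

\end{document}
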